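# Lexicographic Rank Rules for Acyclic Constraint Satisfaction: Seesaws, Complexity, and the Frontier of Tractability

Claude

*Autonomous unpublished manuscript*

## Abstract

LEXMAX-MIN optimization sorts the values of the objective functions and compares them from the smallest to the largest. The rules that consult the sorted positions in an arbitrary order, called an *agenda*, are studied here for acyclic CSP instances with $n$ unary valuation functions. Their complexity is related to the maximum number $\nu$ of disjoint *seesaws* in the agenda, a simple configuration of two intervals of positions. An optimal solution can be computed in time $(n/\nu)^{O(\nu)}$ times a polynomial, while every agenda can encode 3SAT formulas with $\nu$ literal occurrences. A dichotomy is obtained for all classes of agendas closed under deleting positions: the problem is polynomial if $\nu$ is bounded and NP-hard otherwise, and $\nu$ is unbounded exactly when the class contains one of twenty explicit families. Majority judgment, which reads the values from the median outward, is shown to be NP-hard when the scale of values is unbounded.

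## 1 Introduction

In fair constraint optimization, each agent values the solutions of a CSP, and solutions are compared through their sorted vectors of values. The LEXMAX-MIN (or *leximin*) rule looks first at the worst-off agent, then at the second worst-off, and so on. Greco and Scarcello [2013, Theorem 4.1] proved that it can be optimized in polynomial time on acyclic instances whose valuation functions are unary, and built their larger tractable classes on this result.

Leximin is one of $n!$ rules of the same form, since the positions, or *ranks*, of the sorted vector can be consulted in any order. *Leximax* starts from the top. *Majority judgment* [Balinski and Laraki, 2007] starts from the median and moves outward, alternating between the two sides. A planner might also protect a few quantiles first and apply leximin afterwards. All these rules are anonymous, respect Pareto dominance, and depend only on how values compare with each other (see, e.g., [Gevers, 1979]). It is therefore natural to ask which orders of consultation preserve tractability.

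**Example 1.1.** Eight agents grade three plans, with sorted vectors

$$y=(1,1,1,1,1,1,2,2),\quad z=(0,0,1,1,1,2,2,2),\quad y'=(0,0,0,0,2,2,2,2).$$

Leximin selects $y$, and leximax selects $y'$. Majority judgment consults the ranks $4,5,3,6,2,7,1,8$, in this order, and selects $z$: the plan $y'$ loses at rank 4, and $y$ loses at rank 6.

The grades 0, 1, 2 occur $(0,6,2)$ times in $y$, $(4,0,4)$ times in $y'$, and $(2,3,3)$ times in $z$. Thus majority judgment strictly prefers the midpoint of two distributions to both of them. We shall see that such compromises are the source of intractability. ◁

The algorithm of Greco and Scarcello relies on separability: the better of two partial solutions stays better under every common completion. Among the rules above, only leximin and leximax are separable [d'Aspremont and Gevers, 1977]. Other rank-based objectives have been studied in combinatorial optimization. Algorithms are known for a single rank [Gorski and Ruzika, 2009], for the average over an interval of ranks in assignments [Hastings *et al.*, 2025], and for path objectives involving a fixed number of ranks or rank intervals [Turner, 2011]. With arbitrary rank weights, the path problem is strongly NP-hard [Turner and Hamacher, 2010]. These results do not classify our rules, which give a different priority to each of the $n$ ranks, and we are not aware of an earlier classification. For acyclic instances with unary functions, we contribute the following.

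► We define the *seesaws* of an agenda, and show that every agenda with $\nu$ disjoint seesaws can encode 3SAT formulas with $\nu$ literal occurrences. In particular, majority judgment over an unbounded scale is NP-hard.

► We give one algorithm for all agendas, with running time $(n/\nu)^{O(\nu)}$ times a polynomial. It is polynomial for exponentially many non-separable rules. Under the Exponential Time Hypothesis (ETH), its exponent cannot be made sublinear in $\nu$.

► We chart the tractability frontier for all classes of agendas closed under deleting ranks, and describe it by twenty obstructions.

## 2 Formal Framework

**Constraint Satisfaction.** We use the notation of [Greco and Scarcello, 2013]. A CSP instance $(\Phi,\mathrm{DB})$ consists of a conjunction $\Phi$ of atoms and a database $\mathrm{DB}$ listing their allowed tuples. Its set of solutions is $\Phi^{\mathrm{DB}}$. The instance is *acyclic* if it has a *join tree*, that is, a tree on the atoms in which the atoms containing any given variable form a connected subtree. For acyclic instances, one can compute in polynomial time a solution, if any, and the set of all tuples used by some solution [Yannakakis, 1981].

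A *unary valuation function* is a table assigning a rational number to each value of one variable of $\Phi$. Several functions may share a variable. For a list $L$ of $n$ such functions and a solution $\theta$, let $L(\theta)$ be the vector of their values, sorted non-decreasingly. Its indices, which form the set $[n]=\{1,\dots,n\}$, are the *ranks*.

**Agendas.** An *agenda* of length $n$ is a permutation $\tau$ of $[n]$, where $\tau(r)$ is the *time* at which rank $r$ is consulted. For a nonempty set $S$ of ranks, let $\tau(S)=\min_{r\in S}\tau(r)$.

**Definition 2.1.** A sorted vector $y$ is *better* than a sorted vector $z$ if $y_r>z_r$ at the earliest rank $r$ on which they differ. A solution $\theta$ is *$\tau$-optimal* if no solution has a vector better than $L(\theta)$. In this case, $L(\theta)$ is the *optimal vector*. □

The identity agenda gives leximin, and its reversal gives leximax.

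**Seesaws.** The *window* with centre $c$ and radius $p\ge1$ is the interval $W(c,p)=\{c-p+1,\dots,c+p\}$, provided that it is contained in $[n]$. A window $W=W(c,p)$ has a *lower half* $W^-=\{c-p+1,\dots,c\}$ and an *upper half* $W^+=\{c+1,\dots,c+p\}$.

**Definition 2.2.** A *seesaw* of $\tau$ is a pair $\{A,B\}$ of disjoint windows, possibly of different radii, such that

$$\tau(A^+)<\tau(B^-)\qquad\text{and}\qquad\tau(B^+)<\tau(A^-).$$

The *seesaw number* $\nu(\tau)$ is the maximum number of seesaws whose windows are all pairwise disjoint. □

Intuitively, a gain in the lower half of either window never makes up for a loss in the upper half of the other. Note that $\nu(\tau)\le n/4$.

**Example 2.3.** For $n=2h$, majority judgment is the agenda with $\tau(h+1-i)=2i-1$ and $\tau(h+i)=2i$, for $i\in[h]$. For $1\le s\le h-3$, let $A=W(h-s-1,2)$ and $B=W(h+s,1)$. The times $\tau(A^+),\tau(B^-),\tau(B^+),\tau(A^-)$ are $2s-1,\,2s,\,2s+2,\,2s+3$, so $\{A,B\}$ is a seesaw. Taking $s=1,5,9,\dots$ gives $\nu(\tau)\ge\lfloor n/8\rfloor$. ◁

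A *descent* is a pair of ranks $r,r+1$ with $\tau(r+1)<\tau(r)$. The earliest rank of a seesaw lies in the upper half of one of its windows, which gives the following.

**Fact 2.4.** *Every seesaw has a window containing a descent. Hence $\nu(\tau)$ is at most the number of descents.*

**Problem Definition and Complexity Setting.** For a class $\mathcal C$ of agendas, the problem RANK-CSP$[\mathcal C]$ receives an input $I=(\Phi,\mathrm{DB},L,\tau)$, where $(\Phi,\mathrm{DB})$ is acyclic, $L$ is a list of $n$ unary functions, and $\tau\in\mathcal C$ has length $n$. It asks for a $\tau$-optimal solution, if there is one. We omit $\mathcal C$ when all agendas are allowed. We use ETH in the form stating that 3SAT with $m$ literal occurrences cannot be decided in time $2^{o(m)}$ [Impagliazzo *et al.*, 2001].

## 3 Bad News from Seesaws

A seesaw can test the equality of two bits that no constraint connects. Some seesaws can test several pairs of bits at once. We say that a seesaw $\{W(\alpha,(2^b-1)p),\,W(\beta,(2^b-1)q)\}$, with $b,p,q$ positive integers, has *capacity* $b$ if $\{W(\alpha,ep),W(\beta,eq)\}$ is a seesaw for every $e\in[2^b-1]$. Every seesaw has capacity 1.

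**Theorem 3.1.** *Suppose we are given an agenda $\tau$, disjoint seesaws of $\tau$ with total capacity $K\ge1$, and a 3CNF formula $\varphi$ with at most $K$ literal occurrences. One can build in polynomial time a sorted vector $z$ and a satisfiable* RANK-CSP *instance with agenda $\tau$, Boolean variables, and atoms of arity at most three, such that the optimal vector is $z$ if and only if $\varphi$ is satisfiable.*

*Proof.* Take variables $X_j,Y_j$ for $j\in[K]$, each with a unary atom allowing 0 and 1. Give every literal occurrence its own index $j$. Both $X_j$ and $Y_j$ stand for the truth value of the propositional variable in that occurrence.

For each clause, an atom on the $X$-variables of its occurrences states that the clause is true. For each propositional variable, a path of equality atoms joins the $Y$-variables of its occurrences. The instance is acyclic and has solutions. Moreover, it has a solution with $X_j=Y_j$ for all $j$ if and only if $\varphi$ is satisfiable.

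Let $z_r$ be the number of centres of the given windows that are smaller than $r$. On a window with centre $c$, the vector $z$ equals $z_c$ on the lower half and $z_c+1$ on the upper half.

We define one function for each rank. A rank $r$ outside all windows gets the constant function $z_r$. Consider a seesaw $\{A,B\}$ with parameters $\alpha,\beta,p,q,b$ as above. Reserve for it $b$ indices of $[K]$, renamed $0,\dots,b-1$ for convenience. Split each half of $A$ into groups of sizes $2^ip$, and each half of $B$ into groups of sizes $2^iq$, for $0\le i<b$. The ranks in group $i$ get the following functions:

| | lower half | upper half |
|---|---|---|
| $A$ | $z_\alpha+X_i$ | $z_\alpha+1-Y_i$ |
| $B$ | $z_\beta+Y_i$ | $z_\beta+1-X_i$ |

The functions of a window with centre $c$ take values in $\{z_c,z_c+1\}$. Those of smaller ranks are at most $z_c$, and those of larger ranks are at least $z_c+1$. Thus $L(\theta)$ is obtained by sorting each window separately.

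For the seesaw above, let $e=\sum_i2^i(\theta(X_i)-\theta(Y_i))$. If $e=0$, then $L(\theta)$ agrees with $z$ on $A\cup B$. If $e>0$, then within $A\cup B$ it exceeds $z$ exactly on $W(\alpha,ep)^-$, and falls below $z$ exactly on $W(\beta,eq)^+$. By the definition of capacity, the earliest of these differences is a loss. The case $e<0$ is symmetric.

It follows that $L(\theta)$ is worse than $z$ unless $e=0$ for every seesaw, in which case it equals $z$. By uniqueness of binary expansions, this happens exactly when $\theta(X_j)=\theta(Y_j)$ for all $j$. □

Example 2.3 now gives the following.

**Corollary 3.2.** RANK-CSP *is NP-hard for majority judgment, even with Boolean variables and atoms of arity at most three. Under ETH, it cannot be solved in time $2^{o(n)}|I|^{O(1)}$.*

An unbounded scale is needed here. With a fixed number of distinct values there are only polynomially many sorted vectors, and dynamic programming can list the attainable ones.

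**Corollary 3.3.** *Let $\mathcal C=\{\tau_1,\tau_2,\dots\}$, where $\tau_n$ has length $n$ and is computable in time $n^{O(1)}$.*

1. *If $\nu(\tau_n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, then* RANK-CSP$[\mathcal C]$ *is NP-hard.*
2. *If $\nu(\tau_n)/\log n\to\infty$, then under ETH it has no polynomial-time algorithm.*

*Proof.* There are $O(n^4)$ seesaws, each a union of two intervals. A largest disjoint subfamily of such sets can be approximated within a factor of 4 in polynomial time [Bar-Yehuda *et al.*, 2006]. Given a formula with $m$ literal occurrences, try $n=1,2,\dots$ until $m$ disjoint seesaws are found, and apply Theorem 3.1. The search stops at $n=m^{O(1)}$ in the first case, and at $n=2^{o(m)}$ in the second. □

Larger capacities show that $\nu$ has to appear in the exponent of the running time.

**Theorem 3.4.** *Under ETH, there is no computable function $f$ such that* RANK-CSP *can be solved in time $f(\nu(\tau))\,|I|^{o(\nu(\tau))}$.*

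*Proof.* For $k,b\ge1$, let $n=4k(2^b-1)$ and cut $[n]$ into $2k$ windows of radius $2^b-1$. Let $\tau_{k,b}$ first consult the lowest rank of each upper half, and then all remaining ranks, going upward in both phases. Any two of the windows form a seesaw of capacity $b$, and there are $2k$ descents. Hence $k\le\nu(\tau_{k,b})\le2k$, and a total capacity of $kb$ is available.

We may assume that $f$ is non-decreasing. Given a formula with $m$ literal occurrences, choose $k\le\log m$ tending to infinity slowly enough that $f(2k)\le m$, and let $b=\lceil m/k\rceil$. Theorem 3.1 gives an instance of size $2^{O(m/k)}$, which the supposed algorithm solves in time $2^{o(m)}$. □

## 4 Islands of Tractability

We next show that disjoint seesaws are the only obstacle.

**Theorem 4.1.** RANK-CSP *can be solved in time $(n/\nu)^{O(\nu)}|I|^{O(1)}$, where $\nu=\nu(\tau)$ and the first factor is read as 1 if $\nu=0$.*

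Keeping one best partial solution for each tuple, as is done for leximin, is not enough.

**Example 4.2.** Consult the ranks in the order $2,1,4,3$. This agenda has no seesaw. Still, the partial vector $(0,3)$ beats $(1,2)$ when both are completed by $(5,5)$, and loses to it when both are completed by $(0,5)$. ◁

Our algorithm instead fixes one rank at a time, and stores a description of all the partial solutions that can still be completed. The main task is to prove that few descriptions survive.

### 4.1 Traces and Crossovers

Assume that $\Phi^{\mathrm{DB}}\neq\emptyset$. Since only comparisons matter, we may assume that all values lie in $[g]$, with $g\le|I|$. Fix a rooted join tree, and duplicate atoms so that each vertex has at most two children. Charge each function to one vertex whose atom contains its variable.

For a vertex $u$ and a *level* $\ell\in\{0,\dots,g\}$, let $N^u_\ell(\theta)$ be the number of functions charged to the subtree of $u$ whose value in $\theta$ is at most $\ell$. We write $N_\ell(\theta)$ when $u$ is the root. These counts are non-decreasing in $\ell$, and

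$$L(\theta)_r\le\ell\iff r\le N_\ell(\theta).\tag{1}$$

Let $z$ be the optimal vector. For $0\le t\le n$, define

$$P_t=\{r\mid\tau(r)\le t\},\qquad S_t=\{\theta\in\Phi^{\mathrm{DB}}\mid L(\theta)_r=z_r\text{ for all }r\in P_t\}.$$

For a set $Q$ of ranks, let $\Lambda(Q)=\{z_r-1,\,z_r\mid r\in Q\}$. By (1), the counts $N_\ell(\theta)$ with $\ell\in\Lambda(Q)$ determine whether $L(\theta)$ agrees with $z$ on $Q$.

**Definition 4.3.** The *$t$-trace* of a solution $\theta$ at $u$ consists of the tuple that $\theta$ assigns to the atom at $u$, together with the counts $N^u_\ell(\theta)$ for $\ell\in\Lambda(P_t)$. The set of $t$-traces at $u$ of the solutions in $S_t$ is denoted by $\mathit{rel}_t(u)$. □

A trace may have linearly many counts. We show that $O(\nu+1)$ of them determine the others. Call $Q\subseteq P_t$ a *pinning set* if it contains both ends of every maximal interval of $P_t$, and meets every seesaw whose two windows are contained in $P_t$.

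**Lemma 4.4.** *For every $t$, there is a pinning set with at most $7\nu+4$ ranks.*

*Proof.* Each maximal interval of $P_t$ that starts at a rank $r>1$ gives a window $\{r-1,r\}$. These windows are pairwise disjoint. Any two form a seesaw, because their upper halves are in $P_t$ and their lower halves are not. So there are at most $2\nu+1$ of them, and the maximal intervals of $P_t$ have at most $4\nu+4$ ends.

We now use a theorem of Kaiser [1997]: if each member of a finite family is a union of two closed intervals of the real line, and no $\nu+1$ members are pairwise disjoint, then some $3\nu$ points meet all members. Apply it to the seesaws, replacing each window by its convex hull and then rounding the points down. We obtain at most $3\nu$ ranks meeting all seesaws. Those that lie in $P_t$, together with the ends, form a pinning set. □

The next proof is a cut-and-paste argument, in the style of fooling sets in communication complexity [Kushilevitz and Nisan, 1997].

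**Lemma 4.5.** *Let $Q\subseteq P_t$ be a pinning set. Suppose that $\theta,\theta'\in S_t$ assign the same tuple to the atom at $u$, and that $N^u_\ell(\theta)=N^u_\ell(\theta')$ for all $\ell\in\Lambda(Q)$. Then they have the same $t$-trace at $u$.*

*Proof.* Let $d_\ell=N^u_\ell(\theta')-N^u_\ell(\theta)$. Let $\eta$ follow $\theta'$ on the variables of the subtree of $u$, and $\theta$ on all other variables. Define $\eta'$ in the same way, with $\theta$ and $\theta'$ exchanged. By the join tree property, both are solutions, and

$$N_\ell(\eta)=N_\ell(\theta)+d_\ell,\qquad N_\ell(\eta')=N_\ell(\theta')-d_\ell.$$

Since $d_\ell=0$ on $\Lambda(Q)$, both $L(\eta)$ and $L(\eta')$ agree with $z$ on $Q$. Suppose, for a contradiction, that the set $D=\{\ell\in\Lambda(P_t)\mid d_\ell\ne0\}$ is nonempty.

*Each level in $D$ defines a window.* Let $\ell\in D$. Then $\ell\in\{z_r-1,z_r\}$ for a rank $r$ in some maximal interval $[r_1,r_2]$ of $P_t$. As $\ell\notin\Lambda(Q)$ and $r_1,r_2\in Q$, we have $z_{r_1}\le\ell<z_{r_2}$. So there is a rank $c_\ell$ with $c_\ell,c_\ell+1\in P_t$ and $z_{c_\ell}\le\ell<z_{c_\ell+1}$. By (1), $N_\ell(\theta)=N_\ell(\theta')=c_\ell$, and hence

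$$N_\ell(\eta)=c_\ell+d_\ell,\qquad N_\ell(\eta')=c_\ell-d_\ell.\tag{2}$$

Both numbers lie in $\{0,\dots,n\}$, so $W_\ell=W(c_\ell,|d_\ell|)$ is a window. From (1) and (2) we get:

- if $d_\ell>0$, then $L(\eta)_r<z_r$ for all $r\in W_\ell^+$, and $L(\eta')_r>z_r$ for all $r\in W_\ell^-$;
- if $d_\ell<0$, the same holds with $\eta$ and $\eta'$ exchanged.

In particular, $W_\ell$ avoids $Q$. It contains $c_\ell\in[r_1,r_2]$ but neither $r_1$ nor $r_2$, so $W_\ell\subseteq P_t$. Since $D\neq\emptyset$, each of $L(\eta)$ and $L(\eta')$ differs from $z$ somewhere in $P_t$.

*Two of these windows form a seesaw.* Let $r$ be the earliest rank at which $L(\eta)$ differs from $z$. Then $r\in P_t$, and $L(\eta)_r<z_r$ because $z$ is optimal. For $\ell=z_r-1$, equation (1) gives $N_\ell(\theta)<r\le N_\ell(\eta)$. Thus $\ell\in D$, $d_\ell>0$, and $r\in W_\ell^+$. In the same way, the earliest rank $r'$ at which $L(\eta')$ differs from $z$ lies in $W_{\ell'}^+$, for some $\ell'\in D$ with $d_{\ell'}<0$.

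The vector $L(\eta)$ exceeds $z$ throughout $W_{\ell'}^-$, whereas its earliest difference from $z$ is the loss at $r$. Therefore $\tau(W_\ell^+)\le\tau(r)<\tau(W_{\ell'}^-)$. Symmetrically, $\tau(W_{\ell'}^+)<\tau(W_\ell^-)$.

It remains to check that the two windows are disjoint. If $\ell<\ell'$, then $N_\ell(\eta)\le N_{\ell'}(\eta)$, which by (2) reads $c_\ell+|d_\ell|\le c_{\ell'}-|d_{\ell'}|$. If $\ell'<\ell$, then $N_{\ell'}(\eta')\le N_\ell(\eta')$, which reads $c_{\ell'}+|d_{\ell'}|\le c_\ell-|d_\ell|$.

So $\{W_\ell,W_{\ell'}\}$ is a seesaw contained in $P_t$ that avoids $Q$, a contradiction. □

The counts at the levels of $\Lambda(Q)$ form a non-decreasing sequence in $\{0,\dots,n\}$. The two lemmas thus give, for all $t$ and $u$,

$$|\mathit{rel}_t(u)|\le|\mathrm{DB}|\cdot\binom{n+14\nu+8}{14\nu+8}.\tag{3}$$

### 4.2 The Algorithm

*Proof of Theorem 4.1.* The sets $\mathit{rel}_0(u)$ list the tuples used by some solution, so they are computable in polynomial time. Suppose that we know all sets $\mathit{rel}_t(u)$ and the values of $z$ on $P_t$. Let $r$ be the rank consulted at time $t+1$.

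For each $v\in[g]$, we build an auxiliary CSP with one variable for each vertex $u$. Its values are the triples $(\rho,a,a')$ with $\rho\in\mathit{rel}_t(u)$ and $a,a'\in\{0,\dots,n\}$. The numbers $a$ and $a'$ are the claimed counts at levels $v-1$ and $v$. One constraint, on $u$ and its children, requires that:

- the tuples of $u$ and of each child agree on their common variables;
- each count at $u$ is the sum of the corresponding counts at the children and of the contribution of the functions charged to $u$;
- $a<r\le a'$, if $u$ is the root.

This CSP is acyclic and has arity at most three. Its size is polynomial in $|I|$ and in the bound (3).

In any of its solutions, the tuples combine into a solution $\theta\in\Phi^{\mathrm{DB}}$. By induction from the leaves, all the claimed counts are the true counts of $\theta$. The trace of $\theta$ at the root is that of a member of $S_t$, so $\theta\in S_t$. By (1), $L(\theta)_r=v$. Conversely, every $\theta\in S_t$ with $L(\theta)_r=v$ gives a solution of the auxiliary CSP.

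Hence $z_r$ is the largest $v$ for which the auxiliary CSP is satisfiable. For this $v$, its solutions correspond to $S_{t+1}$. The values of $u$ used by some solution therefore give exactly $\mathit{rel}_{t+1}(u)$, and Yannakakis's algorithm computes them. After $n$ stages, a solution of the last CSP so selected gives a $\tau$-optimal solution.

If $\nu=0$, the bound (3) is polynomial. If $\nu\ge1$, then $n/\nu\ge4$, and the binomial coefficient is at most $\binom{n+22\nu}{22\nu}\le(n/\nu)^{22\nu}$. □

The algorithm never computes $\nu$, a seesaw, or a pinning set. It also applies to instances of bounded hypertree width with unary functions, since these can be transformed in polynomial time into equivalent acyclic instances [Gottlob *et al.*, 2002].

To *sweep* an interval of ranks is to consult it in increasing order (upward) or in decreasing order (downward).

**Corollary 4.6.** *For every fixed $s$,* RANK-CSP *is solvable in polynomial time on agendas that cut $[n]$ into:*

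1. *any number of intervals, handled from the lowest to the highest, each swept downward;*
2. *at most $s$ intervals, handled one after another in any order, each swept in either direction;*
3. *at most $s$ intervals, each swept upward, with the sweeps interleaved arbitrarily.*

*Proof.* In case 1, suppose that $\{A,B\}$ is a seesaw with $A$ below $B$. Some rank of $B^+$ is consulted before all of $A^-$. So that rank and $A^-$ lie in one interval, which also contains $A^+$ and $B^-$. But then $B^-$ is consulted before $A^+$, a contradiction. Thus $\nu=0$.

In case 2, if neither of two disjoint windows crosses a cut, then one is consulted entirely before the other. So every seesaw crosses a cut, and $\nu<s$. In case 3, Fact 2.4 gives $\nu<s$. □

Case 1 alone contains $2^{n-1}$ agendas, with leximin and leximax as its extremes. Case 2 contains the variant of majority judgment that starts at the median, finishes the lower half, and then turns to the upper half.

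### 4.3 Charting the Frontier

A *pattern* of an agenda is obtained by deleting some ranks and renumbering the remaining ranks and times in order. A class is *hereditary* if it contains all patterns of its members.

Written as words $\tau(1)\tau(2)\tau(3)\tau(4)$, the agendas of length four that have a seesaw are

$$\Sigma=\{2341,\ 3142,\ 3241,\ 4123,\ 4132,\ 4231\}.$$

**Definition 4.7.** The *obstructions* are the following twenty families, each with one member for every $h\ge1$.

- *Combs* (four families). There are $2h$ ranks. All even ranks are consulted before all odd ranks, and each of the two groups is consulted upward or downward.
- *Zippers* (three families). There are $2h$ ranks. The lowest $h$ and the highest $h$ are swept alternately, one rank at a time, starting with the former. At least one sweep is downward.
- *Blocks* (one family for each $\sigma\in\Sigma$). There are $4h$ ranks. Round $j=1,\dots,h$ consults the ranks $4j-3,\dots,4j$ according to $\sigma$.
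- *Split blocks* (one family for each $\sigma\in\Sigma$). There are $4h$ ranks. Round $j=1,\dots,h$ consults the ranks $2j-1,\ 2j,\ 2h+2j-1,\ 2h+2j$ according to $\sigma$.
- *Falling pairs* (one family). The ranks are consulted in the order $2h-1,\,2h,\,2h-3,\,2h-2,\dots,1,2$. □

**Theorem 4.8.** *Let $\mathcal C$ be a hereditary class of agendas. If $\mathcal C$ contains every member of some obstruction, then $\nu$ is unbounded on $\mathcal C$ and* RANK-CSP$[\mathcal C]$ *is NP-hard. Otherwise, $\nu$ is bounded on $\mathcal C$ and* RANK-CSP$[\mathcal C]$ *is solvable in polynomial time.*

*Proof.* Suppose that $\mathcal C$ contains an obstruction. By Theorem 3.1, it suffices to construct, in time polynomial in $k$, a member of $\mathcal C$ with $k$ disjoint seesaws.

In blocks and split blocks, each round is a seesaw. In a comb, any two windows $\{2j-1,2j\}$ form a seesaw. In falling pairs, the ranks $2j,\dots,2j+3$ have pattern 4231, and we take odd values of $j$. Finally, every interleaving of the two sweeps of a zipper is a pattern of a larger member of the same family. Choose an interleaving whose rounds consist of one rank from a downward sweep, two ranks from the other sweep, and one more rank from the first. Each round is then a seesaw.

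By Theorem 4.1, it remains to show that $\mathcal C$ contains an obstruction whenever $\nu$ is unbounded on it. We use a Ramsey argument of a kind that is standard for permutation classes (see, e.g., [Huczynska and Vatter, 2006]).

Given a member with many disjoint seesaws, keep only the earliest rank of each half of their windows. The resulting pattern is partitioned into seesaws whose windows have radius one. Each seesaw has four *roles*: the lower and upper ranks of its left window, and those of its right window, where the left window is the one with smaller ranks.

Number the seesaws by their earliest times. Colour each pair $i<j$ by the rank order and the time order of its eight labelled ranks. By Ramsey's theorem, for arbitrarily large $h\ge3$, the class contains an agenda made of $h$ such seesaws in which all pairs have the same colour. Write $x_1,\dots,x_h$ for the ranks with role $x$. In both orders, this sequence is monotone.

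Fix one of the two orders, and denote it by $<$. We claim that any two roles $x,y$ are of one of two kinds:

- *separated*: all ranks of one role precede all ranks of the other;
- *interlaced*: $\{x_i,y_i\}$ precedes $\{x_j,y_j\}$ for all $i<j$, or for all $i>j$.

Indeed, suppose first that $x_i<y_j$ for all $i\neq j$. Then also $x_i<y_i$, since otherwise $y_1<x_1<y_2<x_2<y_1$, so the roles are separated. Suppose next that $x_i<y_j$ and $y_i<x_j$ for all $i<j$. Then $x_1<y_2<x_3$ and $y_1<x_2<y_3$, so both sequences increase and the roles are interlaced. The other two cases are symmetric.

Interlacing is transitive. If $x,y$ and $y,w$ are interlaced, say increasingly, then $x_1<y_2<w_3$ and $w_1<y_2<x_3$, so $x,w$ are not separated. Moreover, if $x,y$ are interlaced, then $y_2$ lies between $x_1$ and $x_3$. So a role separated from both lies on the same side of both.

*Case 1: the two roles of the left windows, or those of the right windows, are separated in time.* Keep only those windows. They form a comb, after deleting the lowest and the highest rank if the lower role is the earlier one.

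*Case 2: the two roles of each window are interlaced in time.* The left and right windows cannot be separated in time, because in a seesaw each window has a rank consulted before a rank of the other. Hence all four roles are interlaced in time. The seesaws are therefore consulted one after another, all according to the same $\sigma\in\Sigma$.

In rank order, the two roles of a window are adjacent, hence interlaced. There are two possibilities for the left and right windows.

- They are interlaced in rank order, so each seesaw occupies four consecutive ranks. If successive seesaws move upward, we have blocks. If they move downward, keep the two middle ranks of each. Since $\sigma(2)<\sigma(3)$, we obtain falling pairs.
- They are separated in rank order. If both sequences of windows move upward, we have split blocks. Otherwise, keep the lower rank of each window. We obtain a zipper, after deleting the earliest and the latest rank if necessary.

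One of the twenty families thus occurs in $\mathcal C$ for arbitrarily large $h$. Its smaller members are patterns of its larger ones, so $\mathcal C$ contains the whole family. □

The criterion is effective for classes given by finitely many forbidden patterns. Indeed, a pattern of length $s$ occurs in some member of an obstruction if and only if it occurs in the member with $h=s$.

The frontier is also asymmetric. The order $2,1,4,3,\dots$ is tractable by Corollary 4.6, while its mirror image, falling pairs, is NP-hard. Likewise, two interleaved upward sweeps are always tractable, while two interleaved downward sweeps can be NP-hard.

**Remark 4.9.** For classes that are not hereditary, $\nu$ alone does not decide polynomial-time solvability when it is unbounded but $O(\log n)$. On the one hand, the agendas $\tau_{k,k}$ from the proof of Theorem 3.4 have $\nu=\Theta(\log n)$ and total capacity $k^2$. They admit no polynomial-time algorithm under ETH.

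On the other hand, consult the lowest $m=4\lfloor\log_2n\rfloor$ ranks as blocks, and then sweep the rest upward. Again $\nu=\Theta(\log n)$. By Fact 2.4, $Q=P_t$ is a pinning set for $t\le m$, and $Q=[m]\cup\{t\}$ is one for $t>m$. By (1), all but three levels of $\Lambda(Q)$ have counts below $m$ on $S_t$. Lemma 4.5 then leaves $2^{O(m)}(n+1)^3$ traces per tuple, so our algorithm is polynomial. ◁

## 5 Conclusion

We have studied how the order in which ranks are consulted affects fair optimization over acyclic instances with unary functions. The results are summarized in Table 1. Separability, on which the leximin algorithm rests, turns out to be unnecessary. For hereditary classes, and assuming $\mathrm P\neq\mathrm{NP}$, tractability is equivalent to a bound on the number of disjoint seesaws.

| Agendas | $\nu$ | Complexity |
|---|---|---|
| intervals from lowest to highest, each swept downward | $0$ | in P [4.6] |
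| hereditary class containing no obstruction | $O(1)$ | in P [4.8] |
| hereditary class containing an obstruction | unbounded | NP-hard [4.8] |
| polynomial-time computable sequence | $\omega(\log n)$ | not in P under ETH [3.3] |
| majority judgment ($n$ even) | $\ge\lfloor n/8\rfloor$ | NP-hard [3.2] |

Table 1: Complexity of RANK-CSP (acyclic instances, unary functions, unbounded scale).

Two questions remain open. The first is to classify the non-hereditary classes in the range of Remark 4.9, where capacities matter as well as the number of seesaws. The second is to extend the classification to the non-unary, guarded valuation functions of [Greco and Scarcello, 2013].
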